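# On the Optimal Bounds for Learning and Testing Markov Chains under Dependent Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning and testing an irreducible $n$-state Markov chain from one trajectory under dependent differential privacy (DDP). Liu and Cheng [1] showed that testing is impossible for a small privacy parameter $\xi$ if the attacker's prior is arbitrary. We show that both tasks become possible if the prior is an arbitrary time-homogeneous Markov chain on the same states. The attacker may know any subset of the samples. Neither the prior nor the true chain has to mix.

Our first contribution is a general reduction. Suppose an algorithm is $\zeta$-differentially private with respect to inserting a segment that misses some state. Then it is $\tilde{\mathcal O}(n\zeta)$-DDP against all Markov priors at once. The factor $n$ is necessary.

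Our second contribution determines the worst-case sample complexity. Without privacy, the $k$-cover time of the chain suffices. Over chains with $k$-cover time at most $T$, DDP testing takes $\Theta(nT/\xi)$ samples and DDP learning takes $\tilde\Theta(n^3T/\xi)$. The two lower bounds hold for $T\ge Cnk$ and $T\ge Cn^2k$ respectively, where $C$ is a universal constant.

**Keywords:** Markov chains, learning and testing, dependent differential privacy, $k$-cover time

## 1 Introduction

Learning and testing a Markov chain from a single trajectory are well understood without privacy [2–4]. Under the infinity matrix norm, Chan, Ding and Li [2] solve both problems for every irreducible chain within a constant multiple of its $k$-cover time. This is the expected time to visit every state $k$ times, where $k$ is the number of i.i.d. samples needed for one row.

Privacy is more delicate, because a sample can be inferred from other samples. Dependent, or Bayesian, differential privacy [5, 6] accounts for this. It requires that the output reveal little about any one sample to an attacker who holds a prior on the data and knows some of the other samples. Liu and Cheng [1] proved that every accurate tester for Markov chains has DDP parameter $\xi=\Omega(1)$, in the spirit of the no-free-lunch theorem [7]. They concluded that DDP does not suit learning and testing. As they note, their attacker's prior need not be a Markov chain. This leaves open the case where the attacker works in the same model as the statistician.

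The known positive results for Markov priors rely on decay of correlations. In the Pufferfish framework [8], Song, Wang and Chaudhuri [9] calibrate noise to the distance over which one sample influences the others. Chakrabarti et al. [10] calibrate local mechanisms to the transition probabilities. Bai et al. [11] convert differentially private algorithms by means of an influence curve for the class of priors.

No such decay holds over the class of all chains. It may fail even for the true chain: if that chain is periodic, one sample determines the cyclic class of every other sample. Gupta, Guzmán and Ullah [12] learn ergodic chains under standard item-level and user-level privacy, and do not consider DDP.

Our first contribution replaces mixing by covering. We show that it is enough to hide the insertion of any segment, however long, that fails to visit every state. The privacy parameter then grows by a factor $\tilde{\mathcal O}(n)$, whatever the prior.

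Our second contribution gives matching upper and lower bounds in terms of the $k$-cover time. DDP multiplies the worst-case cost of testing by $\Theta(n/\xi)$, and that of learning by $\tilde\Theta(n^3/\xi)$. The factor $n$ has an arithmetic cause: one sample can reveal the number of earlier rare transitions modulo a number of order $n$.

We use several known ideas. Exchanging two paths between meetings is classical [13], as are last-exit decompositions and Kac's formula [14]. Running a tester on a random part of the data and flipping its answer appears in [15] for i.i.d. samples. The learner uses the exponential mechanism [16]. The lower bounds use packing [17] and Paninski's perturbations [18].

### 1.1 Organization

Section 2 gives the background and Section 3 states the results. Section 4 constructs the tester. Section 5 proves the general reduction and constructs the learner. Section 6 proves the lower bounds, and Section 7 concludes.

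### 1.2 Notations

Throughout, $n\ge2$, $\epsilon\in(0,1)$ and $\xi\in(0,1]$. The letters $C,c$ denote positive universal constants that may change from line to line. A tilde in asymptotic notation hides logarithmic factors. We write $\|M-M'\|_\infty=\max_i\sum_j|M_{ij}-M'_{ij}|$.

A *word* is a finite sequence over $[n]$, and $pq$ denotes concatenation. A trajectory of length $m$ is a word with $m$ letters. We write $x[s,t]=x_s\cdots x_t$ and call $x[s,s+B]$ a *$B$-window*. A word is *covering* if it contains all $n$ states.

For a nonnegative $n\times n$ matrix $A$, the *$A$-bridge* from $u$ to $v$ with $L$ steps is the random word $X[0,L]$ with $X_0=u$, $X_L=v$ and law proportional to $\prod_tA(x_{t-1},x_t)$. It is defined when the total weight is positive.

For an irreducible chain, $t_{\rm hit}$ is the largest expected time to reach one state from another. The $k$-cover time $t_{\rm cov}^{(k)}$ is the maximum over $X_0$ of the expected first time $t$ at which $X[1,t]$ contains every state $k$ times.

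**Definition 1 (Learner and tester)** *An algorithm learns $M$ if its output satisfies $\|\hat M-M\|_\infty<\epsilon$. A tester for a reference chain $\tilde M$ accepts if $M=\tilde M$, and rejects every irreducible $M$ with $\|M-\tilde M\|_\infty\ge\epsilon$. Each guarantee must hold with probability at least $4/5$ from every initial state.*

## 2 Preliminaries

### 2.1 Learning and Testing without Privacy

Put $k_{\rm test}=\lceil\sqrt{n\log n}/\epsilon^2\rceil$ and $k_{\rm learn}=\lceil n/\epsilon^2\rceil$. We use the row-wise algorithms of [2] in the following form.

**Fact 1** *There are a tester $\mathcal T$ and a deterministic estimator $\mathcal L$ with the following properties on a run of $B$ steps from any initial state.*

*(a) $\mathcal T$ rejects every non-covering word. It accepts with probability at most $0.01$ if $\|M-\tilde M\|_\infty\ge\epsilon$. It accepts with probability at least $0.99$ if $M=\tilde M$ and $B\ge Ct_{\rm cov}^{(k_{\rm test})}$.*

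*(b) If $B\ge Ct_{\rm cov}^{(k_{\rm learn})}$, then with probability at least $0.99$ the run is covering and $\mathcal L$ has error less than $\epsilon/3$.*

To see this, recall that the successors of a state in an infinite run are i.i.d. samples from its row. With error probability $1/(200n)$, one row can be tested from $k'=\mathcal O(k_{\rm test})$ samples [19] and learned from $k'=\mathcal O(k_{\rm learn})$ samples [1, Theorem 1]. Apply these algorithms to the first $k'$ successors of each state. The tester accepts only if every state has $k'$ successors and every row passes. Since $t_{\rm cov}^{(jk)}\le jt_{\rm cov}^{(k)}$, Markov's inequality shows that enough successors are present with probability at least $0.995$.

### 2.2 Differential Privacy for Dependent Data

A *Markov prior* is the law of a time-homogeneous chain on $[n]$, with any initial distribution and any transition matrix. We require the condition of [1, Definition 4] for all Markov priors.

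**Definition 2 (DDP against Markov priors)** *An algorithm $\mathcal A$ on $[n]^m$ is $\xi$-DDP if*
$$\Pr[\mathcal A(X)\in S\mid X_i=a,\,X_K=x_K]\le e^{\xi}\Pr[\mathcal A(X)\in S\mid X_i=a',\,X_K=x_K]$$
*for every Markov prior, output event $S$, position $i$, set $K$ of other positions, and values for which both conditions have positive probability.*

For an output event $S$, write $f(x)=\Pr[\mathcal A(x)\in S]$. Call $\mathcal A$ *$\xi$-bridge-private* if
$$\mathbb Ef(pXq)\le e^{\xi}\,\mathbb Ef(pYq)\tag{1}$$
for every $S$, every nonnegative $A$, any two $A$-bridges $X,Y$ of equal length, and all words $p,q$ that make the total length $m$.

**Lemma 1 (Reduction to bridges)** *$\xi$-DDP implies $2\xi$-bridge-privacy, and $\xi$-bridge-privacy implies $2\xi$-DDP. It suffices to check (1) for stochastic matrices with positive entries.*

**Proof of Lemma 1:** Adding $\delta$ to every entry and letting $\delta\to0$ reduces (1) to positive $A$. If $r$ is a right Perron vector of $A$ with eigenvalue $\lambda$, then $A(x,y)r(y)/(\lambda r(x))$ is stochastic and has the same bridges. This proves the last claim.

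Assume DDP, and take the prior with this matrix and a uniform start. Let $K$ contain the positions of $p$, of $q$, and of one end of the bridge. Let $i$ be the other end. Definition 2 lets us change the state at $i$ at a cost of $e^\xi$. Changing the two ends in turn gives $e^{2\xi}$. A one-letter bridge needs only one change.

Conversely, let $I$ be the maximal interval that contains $i$ and avoids $K$. Given $X_K$, the word $X_I$ is independent of the other samples. Given also $X_i$, the part of $X_I$ up to $i$ and the part after $i$ are independent, and each is a mixture of bridges. Apply (1) to the two parts in turn. ■

### 2.3 Two Tail Bounds

In an irreducible chain, choose states $y,y'$ such that the expected time from $y$ to $y'$ is $t_{\rm hit}$. Cut a run just before its first visit to $y$, then just before its next visit to $y'$, and so on alternately. Every piece misses $y$ or $y'$.

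**Fact 2** *From any initial state, the number $J$ of pieces in a run with $t$ letters satisfies*
$$\mathbb Ee^{\theta J}\le e^{C\theta(1+t/t_{\rm hit})}\qquad(0\le\theta\le c).$$
*A stationary $B$-window is covering with probability at most $CB/t_{\rm hit}$.*

To see this, let $h=\lfloor t_{\rm hit}/2\rfloor$, and let $\beta$ be the probability that the passage from $y$ to $y'$ takes more than $h$ steps. Then $t_{\rm hit}\le h+\beta t_{\rm hit}$, so $\beta\ge1/2$. Given the past, the number of pieces starting in $h+1$ consecutive positions is therefore dominated by $1+2G$, where $G$ is geometric with parameter $1/2$. This gives the first claim. For the second, every covering window contains a cut, and each cut lies in at most $B$ windows. Take expectations and let $t\to\infty$.

**Fact 3** *Let $\phi\ge0$ be a function on words that does not increase on passing to a contiguous subword. Suppose that $\phi\le D$ on single letters and that $\phi(pq)\le\phi(p)+\phi(q)+D$. If $\mathbb E\phi(X)\le D$ for all $A$-bridges with at most $L$ steps, then all these bridges satisfy*
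$$\Pr(\phi(X)>5Dj)\le2^{-j}\quad(j\in\mathbb N),\qquad \mathbb Ee^{\theta\phi(X)}\le e^{C\theta D}\quad(0\le\theta\le c/D).$$

Indeed, cut off the shortest prefix with $\phi>2D$, and repeat. The remainder is always a mixture of bridges, so each further cut has conditional probability at most $1/2$. Each removed prefix has $\phi\le4D$. Hence fewer than $j$ cuts imply $\phi(X)\le5Dj$.

## 3 Main Results

### 3.1 A General Reduction

**Definition 3 (Cover privacy)** *An algorithm $\mathcal A$ defined on all words is $\zeta$-cover-private if, for every output event, all words $p,q$ and every non-covering word $w$,*
$$e^{-\zeta}f(pq)\le f(pwq)\le e^{\zeta}f(pq).\tag{2}$$

This is ordinary differential privacy for a particular neighboring relation, and it involves no prior.

**Theorem 1 (Cover privacy implies DDP)** *There is a universal constant $C_0$ such that, whenever $\xi=C_0\,n\zeta\log^3(3mn)\le1$, every $\zeta$-cover-private algorithm is $\xi$-DDP on $[n]^m$.*

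### 3.2 Optimal Bounds on Testing and Learning

**Theorem 2 (Testing under DDP)** *Let $k=k_{\rm test}$.*

*(a) Every irreducible $\tilde M$ has a $\xi$-DDP tester that uses $\mathcal O\big(n\,t_{\rm cov}^{(k)}(\tilde M)/\xi\big)$ samples.*

*(b) Let $n\ge C$, $\epsilon\le1/16$, $\xi\le1/100$ and $T\ge Cnk$. For some irreducible $\tilde M$ with $t_{\rm cov}^{(k)}\le T$, every $\xi$-DDP tester needs $\Omega(nT/\xi)$ samples.*

*(c) For every irreducible $\tilde M$ and $\xi\le c$, every $\xi$-DDP tester needs $\Omega(t_{\rm hit}(\tilde M)/\xi)$ samples.*

Every chain has $t_{\rm cov}^{(k)}\ge nk$. So (b) covers the whole range of $T$, up to a constant factor.

**Theorem 3 (Learning under DDP)** *Let $k=k_{\rm learn}$.*

*(a) There is a $\xi$-DDP algorithm, depending only on $n,m,\epsilon,\xi$, that learns every irreducible $M$ for which*
$$m\ge\frac{Cn^3\,t_{\rm cov}^{(k)}(M)}{\xi}\,\log\frac2\epsilon\,\log^3(3mn).$$

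*(b) Let $n\ge C$, $\epsilon\le1/16$, $\xi\le1/100$ and $T\ge Cn^2k$. Every $\xi$-DDP algorithm that learns all irreducible chains with $t_{\rm cov}^{(k)}\le T$ needs $\Omega(n^3T/\xi)$ samples.*

## 4 Upper Bound on Testing Markov Chains

Conditioning a chain on its endpoints can change the frequency of a pattern completely. For example, a chain that almost never moves has the bridges $11\cdots1$ and $22\cdots2$. The next lemma shows that this cannot happen for covering patterns. Its error term does not depend on the matrix, the endpoints or the length.

For $g:[n]^{B+1}\to[0,1]$, let $F_g(x)=\sum_sg(x[s,s+B])$, summed over all $B$-windows of $x$.

**Lemma 2 (Covering patterns in a bridge)** *Let $A$ be a positive stochastic matrix, and let $g$ vanish on non-covering words. Let $\rho$ be the mean of $g$ on a stationary $B$-window. Every $A$-bridge $X$ with $L$ steps satisfies*
$$|\mathbb EF_g(X)-\rho(L+1)|\le(2n+1)B.$$

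**Proof of Lemma 2:** Let $(Z_t)_{t\in\mathbb Z}$ be a stationary chain with matrix $A$ and marginal $\pi$, independent of $X$. Call $t\in[0,L]$ a *meeting* if $X_t=Z_t$. For $Y\in\{X,Z\}$, write $t\prec_Ys$ if $t\le s$ and the state $Y_t$ does not occur in $Y[t+1,s]$. For each $s$, at most $n$ times $t$ satisfy $t\prec_Ys$. Define
$$I_Y=\mathbb E\sum_{t\text{ meeting}}\ \sum_{s:\,t\prec_Ys}g(Y[s,s+B]),$$
where $s\le L-B$ if $Y=X$.

We first compute $I_Z$. Fix $t$ and condition on $X_t=w$. Shift time so that $s$ becomes $0$. The sum over $s$ becomes a sum over the time of the last visit of $Z$ to $w$ up to time $0$. Exactly one such time exists, so the contribution of $t$ is $\rho$. Hence
$$I_Z=\rho(L+1).\tag{3}$$

Next, averaging over $Z$ gives
$$I_X=\mathbb E\sum_sg(X[s,s+B])\,\pi(\{X_0,\dots,X_s\}).$$
If the first covering window of $X$ starts at $s_0$, the last factor equals $1$ for all $s\ge s_0+B$. Hence
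$$0\le\mathbb EF_g(X)-I_X\le B.\tag{4}$$

It remains to compare $I_X$ and $I_Z$. Both sums are empty if there is no meeting. Otherwise let $\lambda$ be the last meeting. On the event that $t$ is a meeting, exchange $X[t,\lambda]$ with $Z[t,\lambda]$. This involution preserves the product of the path weights, the endpoints of $X$ and the set of meetings. It therefore preserves the joint law, and the terms with $s+B\le\lambda$ contribute equally to $I_X$ and $I_Z$.

Consider the nonzero terms with $s+B>\lambda$ in either sum. At most $B$ such values of $s$ are at most $\lambda$. For the others, let $s_1>\lambda$ be the start of the first covering window of $Y$ after $\lambda$. If $s\ge s_1+B$, then $Y[\lambda+1,s]$ contains every state, so no meeting $t$ has $t\prec_Ys$. Thus at most $2B$ values of $s$ contribute in all, each with at most $n$ values of $t$. This gives $|I_X-I_Z|\le2nB$. Combining it with (3) and (4) finishes the proof. ■

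**Algorithm 1** Testing under DDP

1. Set $B=\lfloor\xi m/(100n)\rfloor$.
2. Run $\mathcal T$ on a uniformly random $B$-window of the trajectory.
3. Flip the answer with probability $0.1$ and return it.

**Proof of Theorem 2(a):** If $m\ge Cn\,t_{\rm cov}^{(k)}(\tilde M)/\xi$, Fact 1 shows that the error probability is at most $0.11$.

For privacy, let $g$ be the acceptance probability of $\mathcal T$. The algorithm accepts $x$ with probability $0.1+0.8F_g(x)/(m-B)$. Let $X,Y$ be bridges of equal length for a positive stochastic matrix. At most $2B$ windows of $pXq$ cross a junction, so Lemma 2 gives
$$|\mathbb EF_g(pXq)-\mathbb EF_g(pYq)|\le2(2n+1)B+2B\le6nB.$$
Each answer has probability at least $0.1$. Hence (1) holds with parameter $48nB/(m-B)\le\xi/2$, and Lemma 1 completes the proof. ■

## 5 The General Reduction and the Upper Bound on Learning

Lemma 2 controls linear statistics, while Theorem 1 needs a multiplicative bound for every $f$ satisfying (2). We compare a bridge with the unconditioned chain, one excursion at a time, at the state of largest stationary mass. When about $N$ excursions remain, the two laws of the next excursion are at distance $\mathcal O(n/N)$. These errors sum to $\tilde{\mathcal O}(n)$.

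Fix a positive stochastic matrix $A$, with stationary distribution $\pi$ and $\tau=t_{\rm hit}(A)\ge1$. Let $z$ maximize $\pi$. Its mean return time is $\mu=1/\pi(z)\le n$. For a large universal constant $C_1$, set
$$\Lambda=\log(3mn),\qquad W=\lceil C_1\tau\Lambda\rceil,\qquad L_0=2000\,nW\Lambda.$$
By choosing $C_0$ large, we may assume that $\zeta n\Lambda^3$ is smaller than any given universal constant.

Cut a word just before each visit to $z$. This gives a possibly empty initial piece followed by *excursions*, each starting with $z$. All excursions but the last are *complete*. A piece is *long* if it has more than $3W$ letters, and *short* otherwise. We use three statistics of a word:

- $N$ is the number of visits to $z$.
- $H$ is the total number of letters in long pieces.
- $\kappa$ is the least number of non-covering words into which it can be cut.

### 5.1 Regularity of Bridges

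**Lemma 3** *Every $A$-bridge $X$ with $L<m$ steps satisfies the following.*

*(a) If $L\le L_0$, then $\mathbb Ee^{\zeta\kappa(X)}\le e^{C\zeta n\Lambda^3}$.*

*(b) $\Pr(H>30nWj)\le2^{-j}$ for all $j\in\mathbb N$.*

*(c) If $L>L_0$, then $\Pr\big(N<L/(160\mu)\big)\le m^{-2}$.*

**Proof of Lemma 3:** For (a), repeatedly remove the shortest covering prefix of $X$, and call the removed words *tours*. A tour without its last letter is non-covering. So $\kappa$ is at most twice the number of tours, plus one.

Fix $B\in\{2,4,8,\dots\}$ and consider the tours whose number of letters lies in $(B/2,B]$. Let $g$ be the indicator of covering $2B$-windows. A tour starting at time $a$ lies in each $2B$-window that starts in $(a-B/2,a]$. These ranges of starting points are disjoint, and their windows fit inside $X$ for all but five tours. So there are at most $2F_g(X)/B+5$ such tours. By Lemma 2 and Fact 2, the expectation of this quantity is at most $C(n+L/\tau)$.

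Summing over the $\mathcal O(\Lambda)$ values of $B$ gives $\mathbb E\kappa\le Cn\Lambda^3$ whenever $L\le L_0$. Fact 3 now proves (a).

For (b) and (c), call a $W$-window *good* if it is covering and visits $z$ at least $W/(40\mu)$ times. From any state, the expected time to make $\lceil\tau/\mu\rceil$ visits to $z$ is at most $2\tau$. So a stretch of $\lceil4\tau\rceil+1$ letters of the unconditioned chain makes that many visits with conditional probability at least $1/2$. It also visits any given state with conditional probability at least $1/2$. A window contains at least $W/(10\tau)$ disjoint stretches. For large $C_1$, Hoeffding's bound and a union bound show that a stationary window is good with probability at least $1-1/m$.

Let $b$ be the number of windows of $X$ that are not good. Lemma 2, applied to the indicator of good windows, gives $\mathbb Eb\le1+2nW\le3nW$. By Fact 3,
$$\Pr(b>15nWj)\le2^{-j}.\tag{5}$$
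A long piece with $\ell$ letters contains at least $\ell-1-W\ge\ell/2$ windows that miss $z$. Hence $H\le2b$, which proves (b).

If $L>L_0$, then (5) gives $b\le L/4$ with probability at least $1-m^{-2}$. In that case there are at least $L/2$ good windows. Each visit to $z$ lies in at most $W+1\le2W$ windows, so $N\ge L/(160\mu)$. ■

### 5.2 The First Excursion

Let $L_0<L<m$. Let $X$ be the bridge from $z$ to a state $v$ with $L$ steps, and let $Z$ be an independent unconditioned chain started at $z$. Denote by $P$ and $Q$ the laws of the first excursion $\omega$ of $X$ and of $Z[0,L]$. Write $\ell\le L+1$ for the number of letters of $\omega$.

**Lemma 4 (One excursion is almost unconditioned)** *We have $d_{\rm TV}(P,Q)\le161\mu^2/L$ and $\mathbb E_P[\ell;\ \omega\text{ short}]\ge\mu/4$.*

**Proof of Lemma 4:** Let $0=S_1<\dots<S_N$ be the visits of $X$ to $z$. Given $X$, let $\eta_j$ be the probability that an unconditioned chain, started from $z$ at time $S_j$, is away from $z$ at all of the times $S_{j+1},\dots,S_N$.

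If $X$ and $Z$ are both at $z$ at some time in $[1,L]$, exchange them up to the first such time. This preserves the joint law and exchanges the first excursions. Hence $d_{\rm TV}(P,Q)\le\mathbb E\eta_1$.

Now run an independent stationary chain. The probability that $S_j$ is the last of the times $S_1,\dots,S_N$ at which it occupies $z$ equals $\eta_j/\mu$. These events are disjoint, so for every $X$,
$$\sum_{j=1}^N\eta_j\le\mu.\tag{6}$$

Permuting the complete excursions of $X$ preserves its weight, so they are exchangeable given $N$. Thus $\mathbb E[\eta_j\mid N]$ is the conditional probability that $Z$ avoids $z$ at the times $S_2,\dots,S_{N-j+1}$. This is at least $\mathbb E[\eta_1\mid N]$. By (6), $\mathbb E[\eta_1\mid N]\le\mu/N$. Lemma 3(c) then gives
$$d_{\rm TV}(P,Q)\le\mu\left(\frac{160\mu}{L}+\frac1{m^2}\right)\le\frac{161\mu^2}{L}.$$

For the second claim, let $\ell'$ be the first return time of $Z$ to $z$. From any state, the chain avoids $z$ during the next $W$ steps with probability at most $1/4$. Therefore
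$$\mathbb E[\ell';\ \ell'>3W]\le2\sum_{t\ge0}\Pr(\ell'>t+W)\le\frac12\sum_{t\ge0}\Pr(\ell'>t)=\frac\mu2.$$
Since $L>3W$, this gives $\mathbb E_Q[\ell;\text{ short}]\ge\mu/2$. Passing from $Q$ to $P$ loses at most $3W\cdot161\mu^2/L\le\mu/4$. ■

### 5.3 From Cover Privacy to DDP

Let $f$ satisfy (2). If $f$ vanishes anywhere then it vanishes everywhere, so assume $f>0$. For a word $p$, define
$$U(p,L)=\mathbb Ef(p\,Z[0,L]),\qquad V(p,L)=\mathbb Ef(pX).$$
Here $Z$ starts at $z$, and $X$ is the $L$-step bridge from $z$ to a fixed state $v$, whenever it exists. Set $U(p,-1)=V(p,-1)=f(p)$.

Suppose $\omega$ is an excursion or a word missing $z$, and has $\ell\le L+1$ letters. Then
$$R(\omega):=\frac{U(p\omega,L-\ell)}{U(p,L)}\qquad\text{satisfies}\qquad|\log R(\omega)|\le C\zeta(1+\ell/\tau).\tag{7}$$
Indeed, deleting $\omega$ changes $f$ by a factor at most $e^{2\zeta}$. To compare $U(p,L-\ell)$ with $U(p,L)$, condition on $Z[0,L-\ell]$ and delete the last $\ell$ letters piece by piece, using the pieces of Fact 2. That fact bounds the ratio in one direction, and together with Jensen's inequality it bounds the other.

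**Lemma 5 (Error of one step)** *For a universal constant $C_2$, all $p$ and all $L_0<L<m$,*
$$|\mathbb E_PR-1|\le C_2\,\zeta n\Lambda\,\mu/L.$$

**Proof of Lemma 5:** The Markov property gives $\mathbb E_QR=1$. Hence
$$\mathbb E_PR-1=\sum_\omega\big(P(\omega)-Q(\omega)\big)\big(R(\omega)-1\big).$$
For short $\omega$, (7) gives $|R-1|\le C\zeta\Lambda$. By Lemma 4 and $\mu\le n$, these terms contribute at most $C\zeta n\Lambda\mu/L$.

If the first excursion of $X$ is long, then $\ell\le H$, and (7) gives
$$|R-1|\le C\zeta(\ell/\tau)e^{C\zeta H/\tau}.$$
Put $G=(H/\tau)e^{C\zeta H/\tau}$. By Lemma 3(b), $H/\tau$ has exponential tails on the scale $n\Lambda$. As $\zeta n\Lambda$ is small, $(\mathbb EG^2)^{1/2}\le Cn\Lambda$.

On the event $N\ge L/(160\mu)$ we have $N\ge2$. There we average over permutations of the $N-1$ complete excursions, which leave $H$ unchanged. Off this event we use the Cauchy–Schwarz inequality and Lemma 3(c). We obtain
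$$\mathbb E_P\big[|R-1|;\text{ long}\big]\le C\zeta\left(\frac\mu L\,\mathbb EG+\frac{(\mathbb EG^2)^{1/2}}m\right)\le\frac{C\zeta n\Lambda\mu}{L}.$$
The function $R$ does not depend on $v$, and $Q$ is a mixture over $v$ of the laws $P$. So the same bound holds under $Q$. ■

**Proof of Theorem 1:** We first prove by induction on $L<m$ that, for all $p$,
$$\left|\log\frac{V(p,L)}{U(p,L)}\right|\le\Gamma(L):=\Gamma_0+\gamma\log(L+2),\tag{8}$$
where $\Gamma_0=C\zeta n\Lambda^3$ and $\gamma=32C_2\zeta n\Lambda\le1$.

Suppose $L\le L_0$. By (2), $f(px)$ is within a factor $e^{\zeta\kappa(x)}$ of $f(p)$. An unconditioned run is a mixture of bridges. So Lemma 3(a) and Jensen's inequality place both $U$ and $V$ within a factor $e^{\Gamma_0/2}$ of $f(p)$.

Suppose $L>L_0$. We have $V(p,L)=\mathbb E_PV(p\omega,L-\ell)$. Put $\delta=\Gamma(L)-\Gamma(L-\ell)$, so that $\delta\ge\gamma\ell/(2L)$. The induction hypothesis gives
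$$e^{-\Gamma(L)}\,\mathbb E_P[Re^{\delta}]\le\frac{V(p,L)}{U(p,L)}\le e^{\Gamma(L)}\,\mathbb E_P[Re^{-\delta}].$$
For short $\omega$ we have $R\ge1/2$, and both $1-e^{-\delta}$ and $e^\delta-1$ are at least $\gamma\ell/(4L)$. Lemmas 4 and 5 therefore give
$$\mathbb E_P[Re^{-\delta}]\le\mathbb E_PR-\frac{\gamma\mu}{32L}\le1,\qquad\mathbb E_P[Re^{\delta}]\ge\mathbb E_PR+\frac{\gamma\mu}{32L}\ge1.$$
This proves (8).

Now let $X$ be an $L$-step bridge from any state to $v$. Let $\omega_0$ be its initial piece, with $\ell_0\le3W+H$ letters. Then $\mathbb Ef(X)=\mathbb EV(\omega_0,L-\ell_0)$. By (7) and (8),
$$\left|\log\frac{V(\omega_0,L-\ell_0)}{U(\emptyset,L)}\right|\le\Gamma(m)+C\zeta(1+\ell_0/\tau).$$
Lemma 3(b) and Jensen's inequality give
$$|\log\mathbb Ef(X)-\log U(\emptyset,L)|\le C\zeta n\Lambda^3.\tag{9}$$

The quantity $U(\emptyset,L)$ does not depend on the endpoints of $X$. Also, $x\mapsto f(pxq)$ satisfies (2) whenever $f$ does. Hence (9) implies (1) with parameter $2C\zeta n\Lambda^3$, for every positive stochastic $A$. Lemma 1 finishes the proof. ■

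### 5.4 Learning Markov Chains under DDP

Let $\mathcal N$ be an $\epsilon/3$-net of the stochastic matrices in $\|\cdot\|_\infty$. The volume bound, applied to each row, allows $|\mathcal N|\le(9/\epsilon)^{n^2}$.

**Algorithm 2** Learning under DDP

1. Set $\zeta=\xi/(C_0n\Lambda^3)$ and $B=\lceil c\,\zeta m/(n^2\log(2/\epsilon))\rceil$, for a small constant $c$.
2. For $M'\in\mathcal N$, let $F_{M'}$ count the covering $B$-windows $w$ with $\|\mathcal L(w)-M'\|_\infty\le2\epsilon/3$.
3. Return $M'$ with probability proportional to $\exp\big(\zeta F_{M'}/(4B)\big)$.

**Proof of Theorem 3(a):** With $\zeta$ and $B$ fixed, steps 2 and 3 make sense for every word. When a non-covering word is inserted, the windows inside it are not counted. Only windows that cross a junction matter, so each $F_{M'}$ changes by at most $2B$. The algorithm is thus $\zeta$-cover-private, and it is $\xi$-DDP by Theorem 1.

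The assumption on $m$ gives $B\ge Ct_{\rm cov}^{(k)}$. Call a window successful if it is covering and $\mathcal L$ has error less than $\epsilon/3$ on it. By Fact 1 and Markov's inequality, with probability at least $0.95$ at least $80\%$ of the windows are successful.

In that case, the net point nearest to $M$ has score at least $0.8(m-B)$. Every net point at distance at least $\epsilon$ from $M$ has score at most $0.2(m-B)$. The probability of returning such a point is at most
$$|\mathcal N|\exp\big(-0.15\,\zeta(m-B)/B\big),$$
which is at most $0.1$ for small $c$. ■

## 6 Lower Bounds under Dependent Differential Privacy

### 6.1 Lower Bounds in Terms of the $k$-Cover Time

We construct a chain in which one sample determines a count of rare transitions modulo $d=\Theta(n)$. Lemma 1 then lets us erase $d$ rare transitions at a privacy cost of $\mathcal O(\xi)$.

The chain moves on two rings of *sites* $(r,i)\in\{0,1\}\times\mathbb Z_d$. Each site is a single state, except that $(1,0)$ contains $w_0$ states and $(1,1)$ contains an even number $w_1$ of states. Thus $n=2d-2+w_0+w_1$. For a parameter $\alpha\le1/2$, the moves are:

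- From $(r,i)$ to $(r,i+1)$, with probability $1-\alpha$.
- From $(1,i)$ to $(0,i+1)$, with probability $\alpha$.
- From $(0,i)$ to $(1,i)$, with probability $\alpha$. We call this move a *stall*.

The state within the new site is uniform, except in a move from a state $x$ of $(1,0)$ to the site $(1,1)$. There the states $2j-1$ and $2j$ receive the conditional probabilities
$$\frac{1-8\epsilon\sigma_{xj}}{w_1}\quad\text{and}\quad\frac{1+8\epsilon\sigma_{xj}}{w_1},\qquad\sigma_{xj}\in\{-1,1\}.$$
Call the resulting irreducible chain $M_\sigma$. If $\sigma$ and $\sigma'$ differ in at least a quarter of their entries, the same holds in some row. Hence
$$\|M_\sigma-M_{\sigma'}\|_\infty\ge4(1-\alpha)\epsilon\ge2\epsilon.\tag{10}$$

**Lemma 6** *Let $w=\max(w_0,w_1)$ and $k\ge\log n$. If $1/\alpha\ge Cdwk$, then $t_{\rm cov}^{(k)}(M_\sigma)\le C_3/\alpha$ for a universal constant $C_3$.*

**Proof of Lemma 6:** A sojourn in a ring has mean duration $1/\alpha$, and lasts at least $1/(2\alpha)$ steps with probability at least $1/2$. It then contains at least $Cwk/2-2$ full laps. Each lap visits a given state of that ring with conditional probability at least $1/(2w)$. By the Chernoff and union bounds, such a sojourn visits every state of its ring $k$ times with probability at least $1/2$.

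So each successive pair of sojourns visits all states $k$ times with conditional probability at least $1/16$. Wald's identity gives the claim. ■

**Lemma 7 (Erasing the trajectory)** *Let $x^\circ$ be the trajectory that starts at $(0,0)$ and stays in ring $0$. Suppose that $\mathcal A$ is $\xi$-DDP, and that $\Pr[\mathcal A(X)\in S]\ge4/5$ when $X$ is a run of $M_\sigma$ from $(0,0)$. Then*
$$\Pr[\mathcal A(x^\circ)\in S]\ge0.7\,e^{-20\xi(1+\alpha m/d)}.$$

**Proof of Lemma 7:** Cut $X$ at every $d$-th stall, between the two letters of that move. The number $J$ of pieces satisfies $\mathbb EJ\le1+\alpha m/d$. Condition on the cut times and on the first and last state of every piece.

In any path, the number of stalls is congruent modulo $d$ to the number of steps minus the increase in $i$. Each piece has fewer than $d$ stalls. So the pieces are conditionally independent, and each is an $M_\sigma$-bridge conditioned to have the least possible number of stalls.

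Let $A_\eta$ be $M_\sigma$ with its stall entries multiplied by $\eta$. The law of each piece is then the limit of an $A_\eta$-bridge as $\eta\to0$. The part of $x^\circ$ in the same positions is also such a limit, because it is the only path of that length between its endpoints without a stall.

By Lemma 1, we can replace the pieces by those of $x^\circ$ one at a time, at a cost of $e^{2\xi}$ each. The conditional probability of $\mathcal A(X)\in S$ is therefore at most $e^{2\xi J}\Pr[\mathcal A(x^\circ)\in S]$. Finally, $J\le10(1+\alpha m/d)$ with probability at least $0.9$. ■

**Proof of Theorems 2(b) and 3(b):** Set $\alpha=C_3/T$. Suppose that the chains $M_\sigma$, for $\sigma$ in a set $\Sigma$, have disjoint sets of correct outputs. Summing Lemma 7 over $\Sigma$ gives
$$20\xi(1+\alpha m/d)\ge\log(0.7|\Sigma|).\tag{11}$$

For testing, take $w_1=2$, and choose $w_0\in\{1,2\}$ and $d$ with $n=2d+w_0$. Since $T\ge Cnk$, Lemma 6 gives $t_{\rm cov}^{(k)}\le T$. Take $\tilde M=M_\sigma$ and $\Sigma=\{\sigma,-\sigma\}$. By (10), the tester must reject $M_{-\sigma}$. As $\xi\le1/100$ and $\log1.4>0.3$, (11) gives $m=\Omega(d/(\alpha\xi))=\Omega(nT/\xi)$.

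For learning, take $d=\lfloor n/4\rfloor$ and $w_1=2\lfloor n/8\rfloor$, so that $w_0\ge n/4$. Since $T\ge Cn^2k$, Lemma 6 applies again. The Gilbert–Varshamov bound gives a set $\Sigma$ of at least $e^{w_0w_1/16}$ sign patterns, any two of which differ in at least a quarter of their entries. Their sets of correct outputs are disjoint by (10). The right side of (11) is now $\Omega(n^2)$, so $m=\Omega(n^3T/\xi)$. ■

### 6.2 A Lower Bound for Every Chain

**Proof of Theorem 2(c):** Consider the matrix that sends every state to $1$ and the matrix that sends every state to $2$. They are at distance $2$. So one of them, say the first, is at distance at least $1>\epsilon$ from $\tilde M$. Its small irreducible perturbations, started at $1$, produce the constant word $1^m$ with probability tending to one. Hence the tester accepts $1^m$ with probability at most $1/5$.

Cut a run of $\tilde M$ into the $J$ pieces of Fact 2, and condition on the cut times and the endpoints of the pieces. The pieces are independent. Each is a bridge of $\tilde M$ with the row and column of one avoided state set to zero.

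Adding a loop at the avoided state does not change this bridge, and it makes the constant word at that state a bridge of the same matrix. Any two constant words of equal length are bridges of the identity matrix. So Lemma 1 replaces each piece by a run of $1$'s at a cost of $e^{4\xi}$.

Two probabilities within a factor $e^{4\xi J}$ differ by at most $4\xi J$. Therefore
$$3/5\le4\xi\,\mathbb EJ\le C\xi(1+m/t_{\rm hit}),$$
which proves the claim for $\xi\le c$. ■

### 6.3 Remarks on the Privacy Model

*The factor $n$ in Theorem 1 is necessary.* For the chain of Theorem 2(b), take $B=\lceil CT\rceil$ and $m\ge2nB$, and let $g$ be the acceptance probability of $\mathcal T$. Accept with probability $0.1+0.8\min\{1,F_g/(m-B)\}$. This is an accurate tester, and it is $\mathcal O(T/m)$-cover-private. By Theorem 2(b), its DDP parameter is $\Omega(nT/m)$.

*Time-homogeneity of the prior is necessary.* If two words differ in every position, the uniform law on them is a time-inhomogeneous Markov chain. For $n\ge3$, any two words differ everywhere from some third word. DDP against such priors would thus make all inputs $2\xi$-indistinguishable, which forces $\xi\ge\log2$ for an accurate tester. The impossibility result of [1] therefore already holds for inhomogeneous Markov priors.

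## 7 Conclusion

Every irreducible Markov chain can be learned and tested under DDP against all Markov priors, with an arbitrarily small privacy parameter. The $k$-cover time still governs the worst case, with an overhead of $\Theta(n/\xi)$ for testing and $\tilde\Theta(n^3/\xi)$ for learning. Theorem 1 reduces the design of other DDP algorithms to a sensitivity calculation.

Several questions remain. Our bounds are tight over the class of chains with a given $k$-cover time. For an individual reference chain, we only place the cost of testing between $t_{\rm hit}/\xi$ and $n\,t_{\rm cov}^{(k)}/\xi$. For learning, we have not proved a matching lower bound when $T<Cn^2k$, and Algorithm 2 takes exponential time. We also do not know whether the logarithmic factor in Theorem 1 can be removed.
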